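# Canonical correlation analysis with two sparse regressions: Minimax theory for the balanced case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvector-based canonical correlation analysis regresses a low-dimensional vector on a high-dimensional one by the Lasso and then solves an eigenvalue problem. Its authors left open the balanced case, in which both dimensions far exceed the sample size $n$, and suggested running the regressions in both directions. We determine what can be learned when all these regressions are $s$-sparse, the canonical vectors may be dense, and the within-view covariance matrices are unknown with eigenvalues in $[1/\kappa,\kappa]$. Let $\ell=\log n/\log s$, and let both dimensions exceed a fixed power of $n$. The minimax error for the $k$-th canonical correlation is of order $\min\{k,\ell\}/\ell^2$. For leading correlations separated by gaps $\Delta$, it is $n^{-\Theta(\sqrt\Delta/\log s)}$. The canonical vectors cannot be estimated consistently. With fixed gaps and $s=n^{o(1)}$, the best correlation that can be guaranteed between an estimated and a true canonical variable tends to exactly $2\kappa/(1+\kappa^2)$, and a polynomial-time algorithm attains it. The analysis uses a new dimension-free Weyl inequality for perturbations that are small only in the $\ell_1$ operator norm.

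## 1 Introduction

Canonical correlation analysis (CCA) [11] summarizes the dependence between $x\in\mathbb R^p$ and $y\in\mathbb R^d$ by pairs of maximally correlated linear combinations. In genomics and imaging, both $p$ and $d$ are often much larger than $n$. Theory for this setting usually assumes that the canonical vectors are sparse. That assumption can fail even when every individual relationship is simple. Each gene may depend on a few variants while a canonical vector involves thousands of genes.

Wang and Zhou [22] placed the sparsity on the regressions instead. Their eigenvector-based CCA (E-CCA) regresses each coordinate of $y$ on $x$ and obtains all canonical pairs from one eigendecomposition. Its error bound, $\sqrt{d(d+s)\log p/n}$, requires $d$ to be small. For the *balanced* case $p,d\gg n$, they suggested adding the regressions of $x$ on $y$, and left the problem for future work.

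In this work, we find the statistical limits of the balanced problem when both sets of regressions are $s$-sparse. There are three main results.

1. All canonical correlations can be estimated consistently if and only if $s=n^{o(1)}$. Accuracy $\varepsilon$ takes $s^{\Theta(1/\sqrt\varepsilon)}$ observations for the first correlation and $s^{\Theta(1/\varepsilon)}$ for all of them. We obtain the minimax rate as a function of the index $k$.
2. For leading correlations separated by gaps $\Delta$, the rate is a power of $n$ with exponent of order $\sqrt\Delta/\log s$. A balanced version of E-CCA attains an exponent of this order.
3. Dense canonical variables can be recovered up to correlation $2\kappa/(1+\kappa^2)$, and no better.

The difficulty is that the Lasso controls the error of each regression separately. It gives no useful bound in the spectral norm, on which the usual perturbation arguments for CCA rely.

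Section 2 reviews CCA and related work. Section 3 gives the estimators and their properties, and Section 4 discusses the results. Sections 5 and 6 prove the upper and lower bounds.

## 2 Preliminaries

### 2.1 Classical canonical correlation analysis

Let $(y,x)$ be centered with covariance matrix $\Sigma$, and let $m=p+d$. Denote the canonical correlations by $\rho_1\ge\rho_2\ge\cdots$ and the canonical pairs by $(a_k,b_k)$, with $a_k^\top\Sigma_{yy}a_k=b_k^\top\Sigma_{xx}b_k=1$. The two regression matrices are
$$B=\Sigma_{yx}\Sigma_{xx}^{-1},\qquad A=\Sigma_{xy}\Sigma_{yy}^{-1}.$$
With $D=\operatorname{diag}(\Sigma_{yy},\Sigma_{xx})$, put
$$T=D^{-1}\Sigma-I=\begin{pmatrix}0&A^\top\\ B^\top&0\end{pmatrix}.\tag{1}$$
The matrix $D^{1/2}TD^{-1/2}$ is symmetric. The eigenvalues of $T$ are the $\pm\rho_k$, together with zeros.

If $\rho_k>0$ is simple, its eigenvector is $v_k=(a_k,b_k)$ and its spectral projector is $\Pi_k=v_kv_k^\top D/2$. The vector $\pi_k=2\operatorname{diag}(\Pi_k)$ lists, for each variable, its canonical weight times its covariance with the canonical variable of its view. These products are Pratt's measure of variable importance [15].

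### 2.2 Sparse canonical correlation analysis

Penalized methods such as [23] seek sparse canonical vectors. Minimax rates and computational barriers for that model are given in [8, 9]. Regression formulations are studied in [7] when one view is small, and in [24] when both are large. The guarantees in [8, 9, 24] require sparsity of the canonical vectors being estimated.

Since $B=\Sigma_{yy}\sum_k\rho_ka_kb_k^\top$, and similarly for $A$, jointly sparse canonical vectors make both sets of regressions sparse. The converse is false, so the model studied here is larger.

### 2.3 Other related work

Dense canonical vectors have been studied under low-rank structure [18, 20] and in dimensions proportional to $n$ [4]. Matrices with sparse rows are treated under entrywise losses in [13], and under the spectral norm in the symmetric case in [5].

Our proofs borrow several ideas. The upper bounds use the stability of spectra along interpolation scales [19], conjugation by weights [6], and the series construction of a weight in [17]. The constant $2\kappa/(1+\kappa^2)$ is that of the Kantorovich–Wielandt inequality. Moment matching has given lower bounds for spectral distributions in other models [12, 14]. The difficulty of detecting a dense regression signal, which we also use, is familiar from work such as [21].

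## 3 Balanced eigenvector-based canonical correlation analysis

We write $\|\cdot\|_q$ for the $\ell_q$ norm and for the operator norm it induces on complex vectors. Thus $\|Z\|_1$ is the largest absolute column sum of a matrix $Z$. Let $\mathcal S_\kappa$ be the set of real matrices
$$Q\operatorname{diag}(\lambda_1,\dots,\lambda_m)Q^{-1},\qquad 1\ge\lambda_1\ge\dots\ge\lambda_m\ge-1,$$
with $Q$ real and $\|Q\|_2\|Q^{-1}\|_2\le\kappa$. Throughout,
$$\ell=\log n/\log s,\qquad \delta=n^{-1/10}.$$
Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise.

### 3.1 Methodology

We observe $n$ independent copies $(Y_i,X_i)$ of $(y,x)$. The $j$-th row of $B$ is estimated by a minimizer of
$$\sum_{i=1}^n(y_{ij}-\beta^\top X_i)^2+C\sqrt{n\log m}\,\|\beta\|_1,\tag{2}$$
with $C$ sufficiently large. The rows of $A$ are estimated in the same way. Substituting in (1) gives $\hat T$.

**Algorithm 1 (Balanced E-CCA).**

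1. Solve the $m$ Lasso problems, in parallel, to obtain $\hat T$.
2. Let $\tilde T$ minimize $\|Z-\hat T\|_1$ over real $Z$ with $\|Z\|_2\le\kappa$.
3. Let $\hat\rho_1,\dots,\hat\rho_K$ be the $K$ eigenvalues of $\tilde T$ with largest real parts. Denote their eigenvectors by $(\tilde a_k,\tilde b_k)$ and their spectral projectors by $\tilde\Pi_k$. Put $\hat\pi_k=2\operatorname{diag}(\tilde\Pi_k)$.
4. With $1/q=\{1+(\log n\log s)^{-1/2}\}/2$, let
$$\hat b_k=\operatorname{argmin}\{\|v\|_2:\ \|v-\tilde b_k\|_q\le\|\tilde b_k\|_q/\ell\},$$
and define $\hat a_k$ likewise.

If the eigenvalues in Step 3 are not real and simple, the output is arbitrary. Steps 1, 2 and 4 are convex programs solvable in polynomial time.

Without eigengaps we use two other estimators. The first is $\rho_k^\circ=\lambda_k(T^\circ)$, where $T^\circ$ minimizes $\|Z-\hat T\|_1$ over $\mathcal S_\kappa$. The second is computed by semidefinite programming and is described in Section 5.3.

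### 3.2 Theoretical properties

**Assumption 1.** The vector $(y,x)$ is centered Gaussian. The eigenvalues of $\Sigma_{xx}$ and $\Sigma_{yy}$ lie in $[1/\kappa,\kappa]$, for a fixed $\kappa>1$.

This implies $T\in\mathcal S_\kappa$. No sparsity is imposed on these covariance matrices or their inverses.

**Assumption 2.** Every row of $A$ and of $B$ has at most $s$ nonzero entries.

Let $\mathcal F$ be the class of laws satisfying Assumptions 1 and 2.

**Assumption 3.** We have $s\ge2$, $m\ge n$ and $s\log m\le\sqrt n$.

This is the analogue of the sparsity condition in [22]. The next assumption is used only for lower bounds.

**Assumption 4.** We have $s\ge s_0$ and $\min\{p,d\}\ge2n^{121}$, where $s_0$ is an absolute constant.

The exponent has not been optimized. Our first result is deterministic.

**Theorem 1.** *Let $T,T'\in\mathcal S_\kappa$, $\Lambda\ge28$ and $L>0$. If $\|T\|_1,\|T'\|_1\le\Lambda$ and $\|T-T'\|_1\le\Lambda^{-L}$, then for every $k$,*
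$$|\lambda_k(T)-\lambda_k(T')|\le C\min\{k,L\}/L^2 .$$

The constant does not depend on the dimension. This modulus of continuity turns out to be the statistical rate.

**Theorem 2.** *Suppose Assumption 3 holds.*

*(i) For every law in $\mathcal F$, with probability at least $1-C/n$,*
$$|\rho_k^\circ-\rho_k|\le C\min\{k,\ell\}/\ell^2\quad\text{for all }k\le\min\{p,d\}.$$
*For each fixed $k$, a polynomial-time estimator has error at most $C_k/\ell^2$ with the same probability.*

*(ii) If Assumption 4 holds and $n\ge C$, then for every $k\le\min\{p,d\}/2$,*
$$\inf_{\hat\rho}\sup_{\mathcal F}\Pr\left(|\hat\rho-\rho_k|\ge c\min\{k,\ell\}/\ell^2\right)\ge1/3 .$$

**Corollary 1.** *Under Assumptions 3 and 4, $\rho_1$ can be estimated consistently, uniformly over $\mathcal F$, if and only if $s=n^{o(1)}$. In that case all canonical correlations can be estimated consistently at once.*

**Remark 1.** When $\kappa=1$, the matrices $T$ and $T^\circ$ are symmetric, and Weyl's inequality gives error $Cs\sqrt{\log m/n}$. For any fixed $\kappa>1$ and bounded $s\ge s_0$, the rate for $\rho_1$ is instead $1/\log^2n$.

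Now fix $K$ and let $0<\Delta\le1/(100K)$. Let $\mathcal F_\Delta$ consist of the laws in $\mathcal F$ with $\rho_k-\rho_{k+1}\ge\Delta$ for all $k\le K$. In the next two theorems and their proofs, constants may also depend on $K$.

**Theorem 3.** *Suppose Assumption 3 holds and $\ell\sqrt\Delta\ge C\log(1/\Delta)$.*

*(i) For every law in $\mathcal F_\Delta$, with probability at least $1-C/n$, Algorithm 1 satisfies*
$$\max_{k\le K}\left\{|\hat\rho_k-\rho_k|+\|\hat\pi_k-\pi_k\|_1\right\}\le n^{-c\sqrt\Delta/\log s}.$$

*(ii) If Assumption 4 holds, then*
$$\inf_{\hat\rho}\sup_{\mathcal F_\Delta}\Pr\left(|\hat\rho-\rho_K|\ge n^{-C\sqrt\Delta/\log s}\right)\ge1/3 .$$

We assess an estimated canonical vector by the correlation of its variable with the true one on a new observation:
$$\operatorname{cor}_k(b)=|b^\top\Sigma_{xx}b_k|\big/(b^\top\Sigma_{xx}b)^{1/2}.$$

**Theorem 4.** *Fix $\Delta$, $k\le K$ and $\varepsilon>0$. Let $n\to\infty$ under Assumption 3, with $s=n^{o(1)}$.*

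*(i) Algorithm 1 satisfies*
$$\inf_{\mathcal F_\Delta}\Pr\left(\operatorname{cor}_k(\hat b_k)\ge\frac{2\kappa}{1+\kappa^2}-\varepsilon\right)\to1 .$$

*(ii) If Assumption 4 holds, every estimator $\hat b\ne0$ satisfies*
$$\sup_{\mathcal F_\Delta}\Pr\left(\operatorname{cor}_k(\hat b)\le\frac{2\kappa}{1+\kappa^2}+\varepsilon\right)\to1 .$$

*The same statements hold for $a_k$.*

**Remark 2.** The canonical weights cannot be estimated consistently, but by Theorem 3 the importance vector $\pi_k$ can, even in $\ell_1$ norm.

## 4 Conclusions and discussion

Two sets of sparse regressions suffice for CCA in the balanced case, with limits that differ from those of sparse CCA. The correlations are learned at a logarithmic rate without gaps, and at a gap-dependent power of $n$ with them. The canonical variables are learned up to an explicit angle. The obstruction comes from suppressor variables, each of which enters many regressions with coefficients too small to detect.

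Three questions remain. Our lower bounds require dimensions above a large power of $n$, and we do not know the rates when $p$ and $d$ are only slightly larger than $n$. The exponents in Theorem 3 match only up to constants. Finally, we do not know a polynomial-time estimator that attains Theorem 2(i) uniformly over growing $k$.

## 5 Proofs of the upper bounds

### 5.1 Lemmas

For $0\le\theta\le1$ and $1/q=(1+\theta)/2$, the Riesz–Thorin theorem gives
$$\|Z\|_q\le\|Z\|_2^{1-\theta}\|Z\|_1^\theta.\tag{3}$$
We also use the following inequality from [2]; see also [1, Section VIII.3]:
$$\max_k|\lambda_k(S)-\lambda_k(S')|\le\kappa^2\|S-S'\|_2\qquad(S,S'\in\mathcal S_\kappa).\tag{4}$$

For $|t|\le1$, let $I_t=[t-2,t]$. Let $P_{M,t}(\lambda)$ be the Chebyshev polynomial of degree $M$ evaluated at $\lambda-t+1$. It is bounded by one on $I_t$ and increasing on $[t,\infty)$, and
$$1+M^2\epsilon\le P_{M,t}(t+\epsilon)\le\cosh(M\sqrt{2\epsilon})\qquad(\epsilon\ge0).\tag{5}$$

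**Lemma 1.** *Under Assumptions 1–3, if $\ell\ge C$, then with probability at least $1-C/n$ each of $\hat T,\tilde T,T^\circ$ is within $\delta$ of $T$ in $\|\cdot\|_1$.*

*Proof.* Since $n\ge2^\ell$, the sample size is large and $n\ge Cs\log m$. The two Gaussian designs then satisfy the restricted eigenvalue condition with probability $1-Ce^{-cn}$ [16]. Each regression has independent Gaussian noise of variance at most $\kappa$. The Lasso $\ell_1$ bound [3, Theorem 7.2] and a union bound give
$$\|\hat T-T\|_1\le Cs\sqrt{\log m/n}$$
with the stated probability. For large $\ell$, this is at most $C\sqrt s\,n^{-1/4}\le\delta/2$. The matrix $T$ is feasible in the definitions of $\tilde T$ and $T^\circ$, so the triangle inequality finishes the proof. ∎

On this event, all four matrices have $\|\cdot\|_1$ at most $\Lambda=28\kappa\sqrt s$. We use this value of $\Lambda$ in Sections 5.3–5.5. Note that $\log(1/\delta)/\log\Lambda\asymp\ell$.

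**Lemma 2.** *Let $f$ be a complex polynomial of degree at most $M$, where $M\ge1$, with $|f|\le1$ on $I_t$. If $\|T\|_1,\|T'\|_1\le\Lambda$ and $\Lambda\ge28$, then*
$$\|f(T)\|_1\le\Lambda^{2M},\qquad\|f(T)-f(T')\|_1\le\Lambda^{2M}\|T-T'\|_1.$$

*Proof.* Bernstein's growth inequality gives $|f|\le(3+\sqrt{10})^M$ on the unit circle. Hence the absolute values of the coefficients sum to at most $14^M$. Now use $\|T^j-T'^j\|_1\le j\Lambda^{j-1}\|T-T'\|_1$. ∎

The next lemma is a version of Theorem 1 with constant accuracy.

**Lemma 3.** *There is $C_1=C_1(\kappa)$ with the following property. If $S,S'\in\mathcal S_\kappa$, $R\ge2$, $\|S\|_1,\|S'\|_1\le R$ and $\|S-S'\|_1\le R^{-C_1}$, then $\max_k|\lambda_k(S)-\lambda_k(S')|\le1/4$.*

*Proof.* With entrywise absolute values, put
$$G=|S|/R+|S'|/R+R^{C_1}|S-S'|.$$
Its column sums are at most 3. Thus $u=\sum_{j\ge0}(G/4)^j\mathbf 1$ is finite and positive, and $Gu\le4u$. Let $W=\operatorname{diag}(u)^{-1/2}$, and write $Z_\zeta=W^\zeta ZW^{-\zeta}$ for complex $\zeta$. For unit vectors $a,b$, the Cauchy–Schwarz inequality gives
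$$\sum_{i,j}G_{ij}\sqrt{u_j/u_i}\,|a_ib_j|\le\Big(\sum_{i,j}G_{ij}\frac{u_j}{u_i}|a_i|^2\Big)^{1/2}\Big(\sum_{i,j}G_{ij}|b_j|^2\Big)^{1/2}\le4 .$$
Therefore $\|S_1\|_2,\|S'_1\|_2\le4R$ and $\|(S-S')_1\|_2\le4R^{-C_1}$. The norm $\|Z_\zeta\|_2$ depends only on $\operatorname{Re}\zeta$, so the three-lines theorem gives
$$\|S_\theta-S_\theta'\|_2\le4\kappa R^{-C_1\theta}\qquad(0\le\theta\le1).\tag{6}$$

We next show that $S_\theta$ is close to a member of $\mathcal S_\kappa$ with the same eigenvalues. Order the coordinates so that the diagonal of $W$ is nondecreasing. If $U$ is upper triangular, then $U_\zeta$ is bounded and analytic for $\operatorname{Re}\zeta\ge0$. The maximum principle gives $\|U_\zeta\|_2\le\|U\|_2$ there.

Factor the eigenvector matrix of $S$ as an upper triangular matrix times an orthogonal one. This gives $S=UVU^{-1}$, where $U$ is upper triangular with condition number at most $\kappa$, and $V$ is symmetric with $\|V\|_2\le1$. The preceding bound applies to both $U$ and $U^{-1}$. Hence
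$$S^\#=U_\theta VU_\theta^{-1}\in\mathcal S_\kappa,\qquad\|V_1\|_2=\|U_1^{-1}S_1U_1\|_2\le4\kappa R .$$

Since $V_{-1}=V_1^\top$, the three-lines theorem gives $\|V_\zeta\|_2\le e$ for $|\zeta|\le\tau:=1/\log(4\kappa R)$. By the Schwarz lemma, $\|V_\theta-V\|_2\le4\theta/\tau$ for $\theta\le\tau$. Consequently $\|S_\theta-S^\#\|_2\le4\kappa\theta/\tau$.

Construct $S'^\#$ in the same way. By (4) and (6),
$$\max_k|\lambda_k(S)-\lambda_k(S')|\le8\kappa^3\theta/\tau+4\kappa^3R^{-C_1\theta}.$$
Take $\theta=\tau/(64\kappa^3)$, so that the first term is $1/8$. Then $\theta\log R\ge c$, and the second term is at most $1/8$ for large $C_1$. ∎

**Lemma 4.** *Let $|t|\le1$ and $0<\epsilon\le2$. Let $\mathcal X\subset[-1,1]$ be a finite set with at most $2k$ points above $t+\epsilon$. There is a real polynomial $f$ of degree at most $C\min\{1/\epsilon,\sqrt{k/\epsilon}\}$ such that*
$$0\le f\le1\text{ on }I_t\cup\mathcal X,\qquad f\ge\tfrac34\text{ on }I_t,\qquad f\le\tfrac14\text{ on }\mathcal X\cap[t+\epsilon,1].$$

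*Proof.* Suppose $k\epsilon\ge1$. Take the function that equals $7/8$ to the left of $t$, equals $1/8$ to the right of $t+\epsilon$, and is linear in between. By Jackson's theorem, a polynomial of degree $C/\epsilon$ approximates it within $1/8$ on $[-3,1]$.

Suppose $k\epsilon<1$. Let $r=\lceil(k\epsilon)^{-1/2}\rceil$ and $P=P_{r,t}^2$. Then $P(I_t)\subset[0,1]$, and (5) gives $1+2/k\le P(t+\epsilon)\le100$. So $P$ takes at most $2k$ values $u_j>100$ on $\mathcal X$. Define
$$g(u)=\prod_j(1-u/u_j)\sum_{i_1+i_2+\dots\le k}\ \prod_j(u/u_j)^{i_j},$$
where the $i_j$ are nonnegative integers. This polynomial has degree at most $3k$ and vanishes at every $u_j$.

For $0\le u\le100$, $g(u)$ is the probability that independent geometric variables with ratios $u/u_j$ have sum at most $k$. Thus $0\le g\le1$ there. For $u\le1$ the sum has mean at most $2k/99$, so Markov's inequality gives $g(u)\ge7/8$.

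By Jackson's theorem, there is a polynomial $\phi$ of degree $Ck$ with $0\le\phi\le1$ on $[0,100]$, $\phi\ge7/8$ on $[0,1]$, and $\phi\le1/4$ on $[1+2/k,100]$. Then $f=(\phi g)\circ P$ has the required properties and degree at most $Ckr$. ∎

### 5.2 Proof of Theorem 1

By symmetry, assume $t=\lambda_k(T')$ and $\epsilon=\lambda_k(T)-t>0$. Each matrix has fewer than $k$ eigenvalues above $t+\epsilon$. Apply Lemma 4 to the union of the two spectra, and let $M$ be the degree of $f$.

The matrices $S=I-f(T)$ and $S'=I-f(T')$ belong to $\mathcal S_\kappa$, with $\lambda_k(S)\ge3/4$ and $\lambda_k(S')\le1/4$. With $R=\Lambda^{2M}$, Lemma 2 gives $\|S\|_1,\|S'\|_1\le R$ and $\|S-S'\|_1\le R\Lambda^{-L}$. Lemma 3 therefore forces $R\Lambda^{-L}>R^{-C_1}$. Hence
$$L<2(C_1+1)M\le C\min\{1/\epsilon,\sqrt{k/\epsilon}\},$$
which is the claim. ∎

### 5.3 Proof of Theorem 2(i)

The bounds are trivial for bounded $\ell$. Otherwise we work on the event of Lemma 1. Theorem 1, applied to $T$ and $T^\circ$, gives the first assertion.

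For the polynomial-time estimator of $\rho_1$, let $M=\lfloor c\ell\rfloor$ and $R=\Lambda^{2M}$. Call $t\in\{0,M^{-2},2M^{-2},\dots,1\}$ *feasible* if some $Z$ satisfies
$$\|Z\|_2\le\kappa,\qquad\|Z-P_{M,t}(\hat T)\|_1\le R\delta .$$
These constraints form a semidefinite program. The estimator is the smallest feasible $t$, or 1 if there is none. By Lemma 2, every grid point $t\ge\rho_1$ is feasible, with $Z=P_{M,t}(T)$.

Suppose $t<\rho_1$ is feasible. The matrix $S=P_{M,t}(T)$ has spectral radius $\sigma\ge1+M^2(\rho_1-t)$, and $\|S\|_2\le\kappa\sigma$. Also $\|Z\|_1\le2R$ and $\|S-Z\|_1\le2R\delta$. Applying (3) with $\theta=1/\log(2R)$ gives
$$\sigma\le\|Z\|_q+\|S-Z\|_q\le e\kappa+2e\kappa\sigma\delta^\theta .$$
For small $c$ we have $2e\kappa\delta^\theta\le1/2$, so $\sigma\le2e\kappa$. The error is therefore at most $2e\kappa/M^2$.

For fixed $k$, let $T^{[k]}$ be the additive compound of $T$. It acts on $\bigwedge^k\mathbb R^m$ by
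$$v_1\wedge\dots\wedge v_k\mapsto\sum_jv_1\wedge\dots\wedge Tv_j\wedge\dots\wedge v_k .$$
The map $Z\mapsto Z^{[k]}/k$ is linear and does not increase $\|\cdot\|_1$. Moreover, $T^{[k]}/k$ lies in $\mathcal S_{\kappa^k}$ and has largest eigenvalue $(\rho_1+\dots+\rho_k)/k$. The preceding estimator, applied in dimension at most $m^k$, estimates $\rho_1+\dots+\rho_k$ within $C_k/\ell^2$. Take differences of consecutive sums. ∎

### 5.4 Proof of Theorem 3(i)

Let $t=\rho_{K+1}$ and
$$\mathcal Z=\{z\in\mathbb C:\ \operatorname{Re}z\ge t+\Delta/3,\ \ |z-\rho_j|\ge\Delta/3\text{ for }j\le K\}.$$
We first bound the resolvent of $T$ on $\mathcal Z$.

With $r=\lceil2/\sqrt\Delta\rceil$ and $\lambda-t+1=\cos\vartheta$, define
$$\Phi(\lambda)=\left\{\frac{\sin(r\vartheta/2)}{r\sin(\vartheta/2)}\right\}^2.$$
This is a polynomial of degree $r-1$ with all its roots in $I_t$. It satisfies $\Phi(t)=1$ and $\Phi'(t)=(r^2-1)/6\ge1/(2\Delta)$. On $I_t$ we have $0\le\Phi\le1$ and $(t-\lambda)\Phi(\lambda)\le\Delta/2$. Hence
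$$|(\lambda-\rho_j)\Phi(\lambda)|\le2(\rho_j-t)\qquad(\lambda\in I_t,\ j\le K).$$
For $z\in\mathcal Z$, the location of the roots and convexity give $|\Phi(z)|\ge\Phi(\operatorname{Re}z)\ge1+(\operatorname{Re}z-t)/(2\Delta)$. Thus
$$|(z-\rho_j)\Phi(z)|\ge|z-\rho_j|+(\operatorname{Re}z-t)/6\ge(\rho_j-t)/6 .$$

Set
$$g(\lambda)=\frac{P_{r',t}(\lambda)}{P_{r',t}(z)}\prod_{j=1}^K\frac{(\lambda-\rho_j)\Phi(\lambda)}{(z-\rho_j)\Phi(z)},\qquad\phi(\lambda)=\frac{1-g(\lambda)}{z-\lambda}.$$
Since $g(z)=1$, both are polynomials. Since $|P_{r',t}(z)|\ge1+r'^2\Delta/3$, we can take $r'\le C/\sqrt\Delta$ so that
$$|g|\le1/(6\kappa),\qquad|\phi|\le6/\Delta\qquad\text{on }I_t\cup\{\rho_1,\dots,\rho_K\}.$$
This set contains the spectrum of $T$. Both degrees are at most some $M\asymp1/\sqrt\Delta$.

Let $0<\theta\le\theta_0:=1/(2M\log\Lambda)$ and $1/q=(1+\theta)/2$. Lemma 2 and (3) give $\|g(T)\|_q\le e/6<1/2$ and $\|\phi(T)\|_q\le6e\kappa/\Delta$. Therefore
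$$\|(z-T)^{-1}\|_q=\|\phi(T)\{I-g(T)\}^{-1}\|_q\le C/\Delta\qquad(z\in\mathcal Z).\tag{7}$$

On the event of Lemma 1, (3) gives $\|\tilde T-T\|_q\le\epsilon:=2\kappa\delta^\theta$. Suppose $\epsilon\le c\Delta$. By (7), no matrix on the segment from $T$ to $\tilde T$ has an eigenvalue in $\mathcal Z$. By continuity, each disc $|z-\rho_k|<\Delta/3$ contains exactly one eigenvalue of $\tilde T$, which must be real. All other eigenvalues have smaller real part.

Integrate the resolvents around the boundary of this disc, with weights $1$ and $z-\rho_k$. The two resolvents differ there by at most $C\epsilon/\Delta^2$, so
$$\|\Pi_k\|_q\le C,\qquad\|\tilde\Pi_k-\Pi_k\|_q\le C\epsilon/\Delta,\qquad|\hat\rho_k-\rho_k|\le C\epsilon .\tag{8}$$
For any diagonal sign matrix $\Theta$, the matrix $\Theta(\tilde\Pi_k-\Pi_k)$ has rank at most two. Its trace is thus at most $2\|\tilde\Pi_k-\Pi_k\|_q$ in absolute value. Hence $\|\hat\pi_k-\pi_k\|_1\le C\epsilon/\Delta$.

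Take $\theta=\theta_0$. Then $\epsilon\le2\kappa e^{-c\ell\sqrt\Delta}$, and the condition $\ell\sqrt\Delta\ge C\log(1/\Delta)$ absorbs the factor $C/\Delta$. ∎

### 5.5 Proof of Theorem 4(i)

Take $\theta=(\log n\log s)^{-1/2}$, as in Step 4. As $\ell\to\infty$, eventually $\theta\le\theta_0$, and (8) holds with $\epsilon=2\kappa e^{-\sqrt\ell/10}$. We drop the index $k$.

The $x$-block of $2\Pi$ is $b(\Sigma_{xx}b)^\top$. Hence $\|b\|_q\|\Sigma_{xx}b\|_{q'}\le C$, where $q'$ is the conjugate exponent. Applying $\tilde\Pi-\Pi$ to $(0,b)$ shows that, after rescaling $\tilde b$,
$$\|\tilde b-b\|_q=o(1/\ell)\,\|b\|_q .$$
Step 4 commutes with rescaling, and $b$ is now feasible in it.

Let $f=\hat b-b$. Since $\hat b$ is the projection of the origin onto a convex set containing $b$, we have $f^\top\hat b\le0$ and $\|\hat b\|_2\le\|b\|_2$. Also $\|f\|_q\le C\|b\|_q/\ell$, so Hölder's inequality gives $b^\top\Sigma_{xx}f=o(1)$.

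Put $v=\hat b^\top\Sigma_{xx}\hat b\le\kappa^2$. Then $f^\top\Sigma_{xx}f$ and $f^\top\Sigma_{xx}\hat b$ both equal $v-1+o(1)$. Define
$$\mu=\frac{1+\kappa^2}{2\kappa},\quad\nu=\frac{\kappa^2-1}{\kappa^2+1},\quad\text{so that}\quad\mu(1\pm\nu)=\kappa^{\pm1}.\tag{9}$$
Because $\|I-\Sigma_{xx}^{-1}/\mu\|_2\le\nu$,
$$f^\top\Sigma_{xx}\hat b\le f^\top(\Sigma_{xx}-I/\mu)\hat b\le\nu\,(f^\top\Sigma_{xx}f)^{1/2}v^{1/2}.$$
It follows that $v\le(1-\nu^2)^{-1}+o(1)=\mu^2+o(1)$. Hence $\operatorname{cor}(\hat b)=\{1+o(1)\}/\sqrt v\ge1/\mu-o(1)$, uniformly on the event of Lemma 1. ∎

## 6 Proofs of the lower bounds

We build laws with at most $n^{121}$ variables, apart from some independent correlated pairs. The remaining coordinates are filled with independent standard normal variables.

### 6.1 Lemmas

For every perfect square $N$, there is a symmetric stochastic $N\times N$ matrix $E_N$ with at most $d_0$ nonzero entries per row and with norm at most $1/2$ on $\mathbf 1^\perp$. Here $d_0$ is an absolute constant. A fixed power of the lazy walk on the Margulis expander has these properties [10, Section 8]. We take $s_0=256d_0$.

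The next construction replaces a dense matrix of low rank by a sparse random one. Let
$$\bar F=\sum_j\mathbf e_ju_j^\top\in\mathbb R^{N\times H}$$
have at most $L$ terms. Here the $\mathbf e_j$ are normalized indicators of disjoint blocks of sizes $N_j\ge N_*$. The $u_j$ have disjoint supports and $0<\|u_j\|_2\le1$.

The *sparsification* $F$ of $\bar F$ has independent rows. A row in block $j$ selects an index $a$ with probability
$$\omega_{ja}=\tfrac12\left(u_{ja}^2/\|u_j\|_2^2+1/H\right).$$
Its $a$-th entry is then $u_{ja}/(\omega_{ja}\sqrt{N_j})$, and its other entries are zero. Rows outside the blocks are zero. Thus $\mathrm EF=\bar F$, each row of $F$ has at most one nonzero entry, and $F$ vanishes wherever $\bar F$ does.

**Lemma 5.** *Let $(w,h)\in\mathbb R^N\times\mathbb R^H$ be centered Gaussian, with covariance eigenvalues bounded away from zero and infinity. Let $\mathbb P_F$ be the law of $n$ independent copies of $(w+Fh,h)$. Suppose $n\to\infty$ and $Ln^2H^4/N_*\to0$. Then, uniformly in $\bar F$:*

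*(a) $\|\mathrm EF^\top F\|_2\le2\max_j\|u_j\|_2^2$, and $\|F^\top F-\mathrm EF^\top F\|_2\to0$ in probability;*

*(b) $\mathrm{TV}(\mathrm E\,\mathbb P_F,\mathbb P_{\bar F})\to0$.*

*Proof.* We have $|u_{ja}|/\omega_{ja}\le\sqrt H$ and $u_{ja}^2/\omega_{ja}\le2\|u_j\|_2^2$. The matrix $F^\top F$ is diagonal. Its entry at an index $a$ in the support of $u_j$ is an average of $N_j$ independent variables in $[0,H]$ with mean $u_{ja}^2/\omega_{ja}$. The variances of the entries sum to at most $2H^2/N_*$. This proves (a).

For (b), condition on the $H\times n$ matrix $\Omega$ of observations of $h$. With probability tending to one, $\|\Omega\|_F^2\le CnH$. Let $\Theta$ be the precision matrix of $w$ given $h$, and let $F'$ be an independent copy of $F$. The conditional chi-squared divergence satisfies
$$1+\chi^2=\mathrm E\exp\operatorname{tr}\{(F-\bar F)^\top\Theta(F'-\bar F)\Omega\Omega^\top\}.$$

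A centered row $i$ in block $j$ has norm at most $\sigma_i=2\sqrt{H/N_j}$. Put $\sigma_i=0$ outside the blocks. By Hoeffding's lemma, the expectation can only increase when these rows are replaced by $N(0,\sigma_i^2I)$ vectors, first in $F-\bar F$ and then in $F'-\bar F$. Hence
$$1+\chi^2\le\det(I-\mathcal M^2)^{-1/2},\qquad\mathcal M=\{\operatorname{diag}(\sigma)\Theta\operatorname{diag}(\sigma)\}\otimes\Omega\Omega^\top,$$
provided $\|\mathcal M\|_2<1$. Finally,
$$\|\mathcal M\|_F^2\le C\max_i\sigma_i^2\sum_i\sigma_i^2\,\|\Omega\|_F^4\le CLn^2H^4/N_*\to0 .\qquad∎$$

Let $J$ be the $(L-1)\times(L-1)$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Let $\mathcal R$ be the reflection $e_j\mapsto e_{L-j}$, which commutes with $J$. For $2^{-1/2}\le\alpha\le1$ and $0\le\eta\le1/4$, define matrices indexed by $0,\dots,L-1$:
$$T_\eta=\begin{pmatrix}0&\alpha e_1^\top(I+\eta\mathcal R)\\ \alpha e_1&J\end{pmatrix},\qquad D_\eta=\begin{pmatrix}1&0\\0&I+\eta\mathcal R\end{pmatrix}.$$
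The product $D_\eta T_\eta$ is symmetric, and $T_\eta$ differs from $T_0$ in one corner entry. The next lemma makes that entry undetectable.

**Lemma 6.** *Let $s_0\le s\le\sqrt n$. There are $\eta_0=\eta_0(\kappa)>0$, a multiple $L\asymp\ell$ of 6, and two priors indexed by $\eta\in\{0,\eta_0\}$ with the following properties as $n\to\infty$, uniformly in $s$ and $\alpha$.*

*(a) Each prior gives probability $1-o(1)$ to laws satisfying Assumptions 1 and 2 with at most $n^{121}$ variables.*

*(b) Under prior $\eta$, the canonical correlations above $1/8$ are exactly the eigenvalues of $T_\eta/4$ above $1/8$.*

*(c) The two marginal laws of the sample are at total variation distance $o(1)$.*

*Proof.* Let $\beta\ge4$ be the largest perfect square not exceeding $s/(64d_0)$. Put $r=\lceil19\log n/\log\beta\rceil$ and $L=6r$. Then $n^{19}\le\beta^r\le n^{20}$ and $L\asymp\ell$.

*Step 1: a model with sparse regressions.* Take levels $j=0,\dots,L-1$, with $\beta^j$ variables in level $j$. Even levels belong to $y$ and odd levels to $x$. Let $\mathbf e_j$ be the normalized indicator of level $j$, and identify the span $\mathcal V$ of these vectors with $\mathbb R^L$.

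The matrix $U_j=\beta^{-1/2}\mathbf 1_\beta\otimes E_{\beta^j}$ maps level $j$ to level $j+1$. It satisfies $U_j\mathbf e_j=\mathbf e_{j+1}$ and $U_j^\top\mathbf e_{j+1}=\mathbf e_j$, and has norm at most $1/2$ on $\mathbf e_j^\perp$. Let $\mathbf T_0$ be symmetric and block tridiagonal, with zero diagonal and with subdiagonal blocks $\alpha U_0,U_1/2,\dots,U_{L-2}/2$. Put
$$\mathbf T_\eta=\mathbf T_0+\eta\alpha\,\mathbf e_0\mathbf e_{L-1}^\top,\qquad\mathbf D_\eta=I+\eta\sum_{j=1}^{L-1}\mathbf e_j\mathbf e_{L-j}^\top,\qquad\boldsymbol\Sigma_\eta=\mathbf D_\eta(I+\mathbf T_\eta/4).$$

These matrices preserve $\mathcal V$ and $\mathcal V^\perp$. On $\mathcal V$, the first two act as $T_\eta$ and $D_\eta$. On $\mathcal V^\perp$, $\mathbf D_\eta$ is the identity, and $\mathbf T_\eta$ is symmetric, free of $\eta$, and of norm at most $1/2$. Since $\|\mathbf T_\eta\|_2\le9/4$, the matrix $\boldsymbol\Sigma_\eta$ is a covariance matrix with eigenvalues bounded away from zero and infinity.

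Let $w_\eta\sim N(0,\boldsymbol\Sigma_\eta)$. As $L$ is even, its within-view covariance is $\mathbf D_\eta$, and its matrix (1) is $\mathbf T_\eta/4$. Level 0 is a single variable, so each column of $\mathbf T_\eta$ has at most $(\beta+1)d_0+1$ nonzero entries.

*Step 2: moving the difference to large levels.* In this step $\eta=\eta_0$. Let $\Gamma_\eta=D_\eta(I+T_\eta/4)$. The difference $\Gamma_\eta-\Gamma_0$ is supported on $|i+j-L|\le1$, and
$$(\Gamma_\eta-\Gamma_0)_{i,L-j}=\eta(\Gamma_0)_{ij}\qquad(1\le j\le L-1).\tag{10}$$
Let $G=I-\eta\sum_{j=1}^r\mathbf e_{L-j}\mathbf e_j^\top$. Then $Gw_\eta$ has covariance $\boldsymbol\Sigma_0+\Psi$, where $\Psi$ vanishes on $\mathcal V^\perp$ and equals $G\Gamma_\eta G^\top-\Gamma_0$ on $\mathcal V$.

We claim that row $i$ of the $L\times L$ matrix $\Psi$ is zero for $i<r$. In a column $j<L-r$, this holds because $i+j\le L-2$. In column $L-j$ with $1\le j\le r$, (10) shows that the entry is $\eta(\Gamma_0)_{ij}-\eta(\Gamma_\eta)_{ij}=0$.

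Thus $\Psi$ involves only levels $j\ge r$. Its entries are $O(\eta_0)$. They vanish unless $|i-j|\le1$ or $|i+j-L|\le1$, so each row has at most six nonzero entries.

*Step 3: suppressor variables.* Write $\Psi=\Psi^{(1)}+\Psi^{(2)}$, where $\Psi^{(1)}$ keeps the entries with $i+j$ even. Let $\tau=\eta_0^{1/4}$. Let $g$ consist of three independent centered Gaussian vectors $g^{(1)},g^{(2)},g^{(3)}$, indexed by $r\le j<L$, with covariances
$$I-\Psi^{(1)}/\tau^2,\qquad I-\Psi^{(2)}/\tau^2,\qquad I .$$
Coordinates with index $j$ belong to the same view as level $j$. Only $g^{(2)}$ has cross-view covariance, and its within-view covariance is the identity. So the regressions of $g$ are 6-sparse. Its canonical correlations are $O(\sqrt{\eta_0})$, which is at most $1/8$ for small $\eta_0$.

Let $h=(h_1,\dots,h_{n^3})$ consist of independent copies of $g$, independent of $w_\eta$. It has the same law under both priors, and dimension at most $n^4$. As part of the prior, draw $\gamma\sim N(0,n^{-3}I_{n^3})$, and put $\bar h=\sum_a\gamma_ah_a$. Consider the two observation vectors
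$$\Big(w_0+\sqrt2\,\tau\sum_{j\ge r}\bar h^{(3)}_j\mathbf e_j,\ h\Big)\quad\text{and}\quad\Big(Gw_{\eta_0}+\tau\sum_{j\ge r}(\bar h_j^{(1)}+\bar h_j^{(2)})\mathbf e_j,\ h\Big).\tag{11}$$

For each $a$, stack the $n$ observations of $h_a$ into a vector of dimension at most $3nL$. Given these $n^3$ independent vectors, the stacked $\bar h$ is centered Gaussian, and its covariance is their empirical second moment. After whitening, this matrix differs from the identity by $O(nL/n^{3/2})=o(1)$ in expected Frobenius norm.

By Pinsker's inequality, we may therefore replace $\bar h$ in each observation by an independent copy of $g$, at total variation cost $o(1)$. After this replacement, both first components in (11) are independent of $h$ and have covariance
$$\boldsymbol\Sigma_0+2\tau^2\sum_{j\ge r}\mathbf e_j\mathbf e_j^\top .$$
So the two sample laws in (11) are at distance $o(1)$.

*Step 4: restoring sparsity.* First replace $G-I$ by its sparsification. Lemma 5 applies with levels $0,\dots,r$ in the role of $h$, so that $H\le2\beta^r$ and $N_*=\beta^{5r}$. Next, in each model, replace the matrix that multiplies $h$ in (11) by its sparsification. Lemma 5 applies with $H\le n^4$ and $N_*\ge n^{19}$, on the event $\|\gamma\|_2\le2$, which has probability $1-o(1)$. These random matrices define the two priors. Lemma 5(b), data processing and the triangle inequality give (c).

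In either model, the observed vector is now $\mathcal L(w_\eta,h)$. Here $\mathcal L$ is a product of at most two matrices $I+F$, where $F$ acts within views, satisfies $F^2=0$, and has at most one nonzero entry per row. An invertible map within views preserves canonical correlations, which gives (b).

This map changes $T^\top$ into $\mathcal LT^\top\mathcal L^{-1}$, and $\mathcal L^{\pm1}$ have at most four nonzero entries per row. Hence every regression has at most $16\{(\beta+1)d_0+1\}\le s$ nonzero coefficients. By Lemma 5(a), with probability $1-o(1)$ the within-view covariances are within $C\tau$ of the identity. Assumption 1 follows for small $\eta_0$. The number of variables is at most $\beta^L+n^4\le n^{121}$, which proves (a). ∎

Suppose $\rho_k$ takes values at distance $2\epsilon$ under the two priors. By Le Cam's two-point argument, every estimator then has error at least $\epsilon$ with worst-case probability at least $1/2-o(1)$. It remains to compute the eigenvalues of $T_\eta$.

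### 6.2 Proof of Theorem 2(ii)

Take $\alpha=2^{-1/2}$. For $0<\vartheta<\pi$, put $v_0=\sin(L\vartheta)/(2\alpha)$ and $v_j=\sin((L-j)\vartheta)$ for $j\ge1$. Every row of $T_\eta v=v\cos\vartheta$ holds automatically except row 0, which reduces to $\cos(L\vartheta)=\eta$. Thus
$$\lambda_k(T_\eta)=\cos\frac{(k-1/2)\pi+(-1)^k\arcsin\eta}{L},\qquad k=1,\dots,L .$$
For $k\le L/3$ these eigenvalues exceed $1/2$, and
$$|\lambda_k(T_{\eta_0})-\lambda_k(T_0)|\ge ck/L^2 .$$
Lemma 6 gives the claim for these $k$.

For $k>L/3$, append $k-L/3$ independent pairs of standard normal variables with correlation $1/2$. The $k$-th canonical correlation is then $\lambda_{L/3}(T_\eta)/4$, and the separation is at least $c/L$. ∎

### 6.3 Proof of Theorem 3(ii)

For $\lambda=\cosh\gamma$ with $\gamma>0$, let
$$g_j(\lambda)=e_j^\top(\lambda-J)^{-1}e_1=\frac{2\sinh((L-j)\gamma)}{\sinh(L\gamma)} .$$
By the Neumann series, these functions are positive and decreasing. A number $\lambda>1$ is an eigenvalue of $T_\eta$ exactly when
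$$\lambda=\alpha^2\{g_1(\lambda)+\eta g_{L-1}(\lambda)\}.\tag{12}$$
There is at most one such eigenvalue, and it is simple.

Let $\lambda_0=1+4\Delta$ and $\alpha^2=\lambda_0/g_1(\lambda_0)$. Since $\lambda^{-1}+\lambda^{-3}/4\le g_1(\lambda)\le2$ and $\lambda_0\le1.04$, we have $1/2\le\alpha^2\le1$. The root of (12) is $\lambda_0$ for $\eta=0$, and some $\lambda'>\lambda_0$ for $\eta=\eta_0$. Under both priors, therefore,
$$1/4+\Delta\le\rho_1<0.6,\qquad\rho_2\le1/4 .$$

Since $|g_1'|\le(4\Delta)^{-2}$ on $[\lambda_0,\infty)$, (12) gives
$$\eta_0\alpha^2g_{L-1}(\lambda')\le(\lambda'-\lambda_0)\{1+(4\Delta)^{-2}\}.$$
If $\lambda'\le1+8\Delta$, the corresponding $\gamma$ lies in $[\sqrt\Delta,4\sqrt\Delta]$, so $g_{L-1}(\lambda')\ge\sqrt\Delta\,e^{-4L\sqrt\Delta}$. Otherwise $\lambda'-\lambda_0\ge4\Delta$. In both cases,
$$\lambda'-\lambda_0\ge c\Delta^{5/2}e^{-4L\sqrt\Delta}\ge8e^{-C\ell\sqrt\Delta}.$$

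Append independent pairs with correlations $0.6+j\Delta$ for $1\le j<K$. This places the perturbed correlation at index $K$ and gives the gaps required by $\mathcal F_\Delta$. Lemma 6 finishes the proof. ∎

### 6.4 Proof of Theorem 4(ii)

Fix $1<\kappa'<\kappa$, and define $\mu,\nu$ by (9) with $\kappa'$ in place of $\kappa$. Let $N=n^{12}$, $H=n^2$ and $\mathbf e=\mathbf 1_N/\sqrt N$. Take centered jointly Gaussian $y,w\in\mathbb R^N$ with
$$\operatorname{Cov}(y)=I,\qquad\operatorname{Cov}(w)=I/\mu,\qquad\operatorname{Cov}(y,w)=E_N/(2\sqrt\mu),$$
and an independent $h\sim N(0,\mu I_H)$.

Draw $\sigma$ uniformly from $\{\pm1\}^H$ and put $u=\sigma/\sqrt H$. Let $F$ be the sparsification of $\bar F=\nu\mathbf eu^\top$, and set $x=(w+Fh,h)$. All selection probabilities equal $1/H$. Hence $Fu=\nu\mathbf e$ exactly, and $\mathrm EF^\top F=\nu^2I$.

By Lemma 5(a), the singular values of $F$ converge uniformly to $\nu$ in probability. In the singular vector basis, $\Sigma_{xx}$ splits into scalar blocks $1/\mu$ and $2\times2$ blocks converging to
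$$\mu\begin{pmatrix}1&\nu\\ \nu&1\end{pmatrix}.$$
This matrix has eigenvalues $\kappa'$ and $1/\kappa'$. So Assumption 1 holds with probability tending to one. The regressions are $4d_0$-sparse, as in Step 4 of Lemma 6.

The first canonical variable of $x$ is $\sqrt\mu\,\mathbf e^\top w$, with correlation $1/2$. All other correlations are at most $1/4$. Append independent pairs with correlations $1/2+(k-j)\Delta$ for $j\le K$, $j\ne k$. This puts our pair at index $k$ and the law in $\mathcal F_\Delta$. Weight on appended coordinates can only lower $\operatorname{cor}_k$, so we ignore them.

Write the estimator as $\hat b=(f,f')$, with $\|\hat b\|_2=1$. Let $t=\mathbf e^\top f$ and $\xi=u^\top f'$. We show that $\xi\to0$ in probability.

First suppose $F$ is replaced by $\bar F$. The Kullback–Leibler divergence of the sample from the law with $\bar F=0$ is at most $Cn$. So the mutual information between $\sigma$ and the sample is at most $Cn$. For fixed $v$ with $\|v\|_2\le1$, we have $\mathrm E\exp\{(v^\top\sigma)^2/4\}\le\sqrt2$. The Donsker–Varadhan inequality then gives $\mathrm E\xi^2\le Cn/H\to0$. By Lemma 5(b), applied for each $\sigma$ with $(y,w)$ in the role of $w$, the convergence in probability also holds with $F$.

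Let $v=\hat b^\top\Sigma_{xx}\hat b$, so that $v\ge1/\kappa$ under Assumption 1. Using $Fu=\nu\mathbf e$ and $1/\mu+\mu\nu^2=\mu$, we obtain
$$v=\|f\|_2^2/\mu+\mu\|F^\top f+f'\|_2^2\ge t^2/\mu+\mu(\nu t+\xi)^2\ge\mu t^2-2\mu|\xi| .$$
Consequently,
$$\operatorname{cor}_k(\hat b)^2=\frac{t^2}{\mu v}\le\frac1{\mu^2}+2\kappa|\xi| .$$
Since $1/\mu=2\kappa'/(1+\kappa'^2)$, taking $\kappa'$ close to $\kappa$ proves the claim. Exchanging the two views gives the statements for $a_k$. ∎
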